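# A DIMENSION-FREE ROBUST APPROXIMATION OF NONCONCAVE CHANCE CONSTRAINTS WITH TRACE-NORM BOUNDED HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chance constraints that depend nonconcavely on a random parameter and must hold for every distribution in a sub-Gaussian ambiguity set. For concave dependence, it is classical that robust feasibility on an ellipsoid of radius $\rho=\sqrt{2\ln(1/\alpha)}$ bounds the violation probability by $\alpha$ in every dimension. We prove that the same radius suffices for every twice continuously differentiable function whose scaled parameter Hessian has trace norm at most $L$ on the whole space, provided that the robust constraint is tightened by a universal multiple of $L(1+\rho^{2/3})$. The exponent $2/3$ is optimal, already for normal distributions. The proof splits a tail event into sub-Gaussian distributions with uncertain means and bounds their Jensen gaps by the trace norm. Under Hessian bounds of the same kind, it also yields a nonconcave Chernoff bound with explicit constants, a safe approximation by a trust-region problem and a semidefinite program, and a mean-field approximation on the discrete cube that needs no covering estimate for the set of gradients.

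**Key words.** distributionally robust optimization, robust optimization, chance constraints, entropic dominance, trace norm, nonlinear large deviations

**AMS subject classifications.** 90C15, 90C17, 90C26, 60E15, 60F10

## 1. Introduction.

We derive safe approximations of the distributionally robust chance-constrained problem

$$\min_{x\in X} f_0(x)\quad\text{s.t.}\quad \sup_{P\in\mathcal P}P[f_j(x,\xi)>0]\le\alpha,\quad j\in J,\tag{1.1}$$

where $X\subset\mathbb R^n$, $\alpha\in(0,1)$, and the functions $f_j(x,\cdot):\mathbb R^p\to\mathbb R$ need not be concave. We use the ambiguity set of Milz and Ulbrich [18], which combines moment bounds with entropic dominance [9]:

$$\begin{aligned}\mathcal P=\{P:\ &\|\bar\Sigma^{-1/2}(\mathbb E_P[\xi]-\bar\mu)\|\le\Delta,\quad \bar\Sigma_0\preccurlyeq\operatorname{Cov}_P[\xi]\preccurlyeq\bar\Sigma_1,\\ &\ln\mathbb E_P[\exp(y^T(\xi-\mathbb E_P[\xi]))]\le y^T\bar\Sigma_1y/2\ \text{ for all }y\in\mathbb R^p\}.\end{aligned}\tag{1.2}$$

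Here $\Delta\ge0$, $\bar\Sigma\succ0$ and $0\preccurlyeq\bar\Sigma_0\preccurlyeq\bar\Sigma_1$. The components of $\xi$ may be dependent.

The scheme in [18] treats constraints in expectation. It replaces $f_j(x,\cdot)$ with a quadratic model $m_j(x,\cdot)$ with Hessian $C_j(x)$. The worst-case expectation of the model is the sum of the values of a trust-region problem (TRP) and a semidefinite program (SDP):

$$\psi_j(x;\Delta)=\max_{\|\bar\Sigma^{-1/2}d\|\le\Delta}m_j(x,\bar\mu+d),\qquad \varphi_j(x)=\max_{\bar\Sigma_0\preccurlyeq\Sigma\preccurlyeq\bar\Sigma_1}\tfrac12C_j(x)\bullet\Sigma.\tag{1.3}$$

For nonquadratic functions, the replacement is justified in [18, sect. 2] in the limit of vanishing uncertainty. We ask whether the splitting into a robust term and a trace term persists for $f_j$ itself at a fixed level of uncertainty, and whether it controls the probability that the constraint is violated.

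Both answers are positive if $f_j(x,\cdot)$ is twice continuously differentiable and

$$L_j(x)=\sup_{\xi\in\mathbb R^p}\|\bar\Sigma_1^{1/2}\nabla_{\xi\xi}f_j(x,\xi)\bar\Sigma_1^{1/2}\|_*\tag{1.4}$$

is finite, where $\|\cdot\|_*$ is the trace norm. The eigenspaces of the Hessian may vary arbitrarily with $\xi$. Define

$$U_\rho=\{\bar\mu+\bar\Sigma^{1/2}d+\bar\Sigma_1^{1/2}z:\ \|d\|\le\Delta,\ \|z\|\le\rho\}.$$

We show that the worst-case expectation of $f_j(x,\cdot)$ differs from its maximum over $U_0$ by at most $13L_j(x)$. Our main result, Theorem 6.1, states that for $\rho=\sqrt{2\ln(1/\alpha)}$ and a universal constant $C_0$,

$$\max_{\xi\in U_\rho}f_j(x,\xi)+C_0L_j(x)(1+\rho^{2/3})\le0\quad\Longrightarrow\quad\sup_{P\in\mathcal P}P[f_j(x,\xi)>0]\le\alpha.\tag{1.5}$$

The radius is the one used for linear constraints, and the dimension $p$ does not appear. Theorem 7.1 shows that the exponent $2/3$ cannot be lowered. If $\bar\Sigma_0=0$, it also shows that the robust constraint without the margin is necessary for the chance constraint at any level below $\alpha/2$.

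Guarantees with a radius independent of $p$ are a basic justification of robust optimization. They are known for affine dependence on $\xi$ [5, Chap. 2], [19] and for concave dependence [4, 6]. Quadratic perturbations are treated in [10], and convex quadratic forms in dependent sub-Gaussian vectors in [13]. For a general function, one can require the uncertainty set to contain $\xi$ with probability $1-\alpha$, but for a standard normal vector this forces a radius of order at least $\sqrt p$. To our knowledge, (1.5) is the first guarantee with the classical radius that assumes only a pointwise bound on the Hessian.

Large deviation estimates for nonlinear chance constraints are used in [22]. High-dimensional expansions of rare event probabilities are derived in [15], assuming a unique nondegenerate most likely point. The implication (1.5) is nonasymptotic and allows any number of degenerate maximizers. Concentration inequalities based on higher derivatives [1] require Sobolev-type inequalities, which members of (1.2) need not satisfy.

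The theory of nonlinear large deviations [2, 3, 8, 11] compares tail probabilities and free energies with finite-dimensional variational problems. Its error terms involve covering numbers or widths of the set of all gradients of the function, and its reference measures are mainly product measures. Our hypothesis concerns one point at a time, although it is imposed on all of $\mathbb R^p$. Corollary 5.3 gives the resulting mean-field bound.

Our proofs use two recent results on sub-Gaussian vectors: their domination in convex order by normal vectors [17, 21, 23], and the log-concave coupling of Hua, Song and Tudose [14]. The set (1.2) plays a second role in the argument. Conditioning on a tail event destroys entropic dominance, but the conditional distribution is a mixture of members of sets of the form (1.2) with enlarged data.

**Outline of the paper.** Section 2 standardizes the problem and records the Gaussian coupling. Section 3 bounds Jensen gaps, and section 4 decomposes tail events. Section 5 combines the two into bounds with explicit constants. Section 6 proves (1.5), section 7 shows its sharpness, and section 8 concludes.

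**Notation.** The Euclidean norm is $\|\cdot\|$, and $B_\rho$ is the closed ball of radius $\rho$ about zero. For symmetric matrices, $\|A\|_*$ is the sum of the absolute values of the eigenvalues, and $A\bullet B=\operatorname{tr}(AB)$. The vector $G$ is standard normal in $\mathbb R^p$. We write $\Lambda^*$ for the convex conjugate of $\Lambda$ and $\mathrm{KL}(Q\|P)$ for relative entropy. The entropy inequality is $\mathbb E_Q[u]\le \mathrm{KL}(Q\|P)+\ln\mathbb E_P[e^u]$. The set $\mathcal G(z,s)$ consists of all distributions $Q$ with

$$\ln\mathbb E_Q[\exp(y^T(\xi-z))]\le s\|y\|^2/2\quad\text{for all }y\in\mathbb R^p.$$

Its members have mean $z$ and covariance at most $sI$. Throughout, $\kappa=13$.

## 2. Standardization and a Gaussian coupling.

Let $P\in\mathcal P$ have mean $\mu$. Using the Moore–Penrose inverse, set $\zeta=(\bar\Sigma_1^{1/2})^+(\xi-\mu)$. Then $\xi=\mu+\bar\Sigma_1^{1/2}\zeta$ almost surely, and the distribution of $\zeta$ lies in $\mathcal G(0,1)$. The function $f(z)=f_j(x,\mu+\bar\Sigma_1^{1/2}z)$ satisfies $\max_{B_\rho}f\le\max_{U_\rho}f_j(x,\cdot)$ and, with $L=L_j(x)$,

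$$f\in C^2(\mathbb R^p),\qquad\|\nabla^2f(z)\|_*\le L\quad\text{for all }z\in\mathbb R^p.\tag{2.1}$$

We therefore work with (2.1) and $\mathcal G(0,1)$. Condition (2.1) implies that $\nabla f$ is $L$-Lipschitz.

An example is $f(z)=\ln\sum_iw_i\exp(a_i^Tz)$ with $w_i>0$. Its Hessian is the covariance of a distribution on the points $a_i$, so $L=\max_i\|a_i\|^2$ is admissible for any number of terms. If the $a_i$ are the $p\ge2$ coordinate vectors, then $L=1$. In contrast, the Gaussian width of the gradient set grows with $p$, and every fixed matrix dominating all Hessians has trace at least $p/4$. Composing finitely many such functions with a $C^2$ function that has bounded first and second derivatives preserves (2.1), and gives examples that are neither convex nor concave.

The next lemma is the comparison theorem of van Handel [23], which rests on work of Talagrand and Liu [17]; see also [21]. We include a proof only to fix a numerical constant. It combines information-theoretic chaining, in the spirit of [17], with the estimation argument of Zadik [24].

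**Lemma 2.1.** *Let $Y$ have a distribution in $\mathcal G(0,1)$ and set $c_*=\sqrt{24}/\ln4<\sqrt\kappa$. Then $\mathbb E[\phi(Y/c_*)]\le\mathbb E[\phi(G)]$ for every convex $\phi:\mathbb R^p\to\mathbb R$.*

*Proof.* By monotone convergence, we may assume $\phi(y)=\max_{v\in T}(v^Ty+b_v)$ with $T$ finite. Let $V=V(Y)\in T$ attain this maximum at $Y/c_*$, and let $W$ be a Brownian motion independent of $Y$.

Let $\mathcal F_t$ be generated by the observations $sV+W_s$, $s\le t^2$. The last of them is sufficient for $V$ and is equivalent to observing $tV+G$, with $G$ independent of $V$. Define

$$V_t=\mathbb E[V\mid\mathcal F_t],\qquad M(t)=\mathbb E\|V-V_t\|^2,\qquad S=\int_0^\infty M(t)\,dt.$$

By the I-MMSE identity [12], the mutual information of $Y$ and $\mathcal F_t$ is $I(t)=\int_0^tsM(s)\,ds$. Hence $\int_0^\infty I(t)t^{-2}dt=S$.

The function $t\mapsto\max_{v\in T}\{v^TG+b_v-(t/2)\|v-V\|^2\}$ decreases from $\phi(G)$ to $V^TG+b_V$. Its slope is $-\|\hat v_t-V\|^2/2$, where the maximizer $\hat v_t$ is a function of $tV+G$. Since $\mathbb E\|\hat v_t-V\|^2\ge M(t)$, we obtain

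$$\mathbb E[\phi(G)]\ge\mathbb E[b_V]+S/2.\tag{2.2}$$

Next, set $u(t)=\mathbb E[Y^TV_t]$ and $D=V_{4t}-V_t$, so that $\mathbb E\|D\|^2=M(t)-M(4t)$. Under the product of the distributions of $Y$ and $D$, the expectation of $\exp(\gamma Y^TD-\gamma^2\|D\|^2/2)$ is at most one. The entropy inequality with $\gamma=at$, $a>0$, gives

$$u(4t)-u(t)\le\frac{I(4t)}{at}+\frac{at}2\big(M(t)-M(4t)\big).$$

We integrate with respect to $dt/t$ and use $u(0^+)=0$ and $u(\infty)=\mathbb E[Y^TV]$. For $a=\sqrt{32/3}$, this yields

$$(\ln4)\,\mathbb E[Y^TV]\le(4/a+3a/8)S=\sqrt6\,S.$$

Thus $\mathbb E[\phi(Y/c_*)]\le\mathbb E[b_V]+S/2$, and (2.2) completes the proof. ∎

**Proposition 2.2** (cf. [14]). *Let $\sum_{i=1}^Nw_i\delta_{y_i}\in\mathcal G(0,1/\kappa)$ with $w_i>0$. There are $1$-Lipschitz maps $T_i:\mathbb R^p\to\mathbb R^p$ such that $\mathbb E[T_i(G)]=y_i$ and the mixture of the distributions of $T_i(G)$ with weights $w_i$ is standard normal.*

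*Proof.* By Lemma 2.1, the given centered distribution is dominated in convex order by that of $(1-\varepsilon)G$ for some $\varepsilon>0$. Under this condition, [14, Prop. 3.3] provides smooth positive log-concave functions $h_i$ with

$$\sum_iw_ih_i=1,\qquad\mathbb E[h_i(G)]=1,\qquad\mathbb E[Gh_i(G)]=y_i.$$

By Caffarelli's theorem [7], a distribution with a log-concave density relative to the standard normal distribution is the image of the latter under a $1$-Lipschitz map. ∎

## 3. Jensen gaps under entropic dominance.

We now bound expectations of nonconcave functions. To include polynomials, we allow the Hessian bound to vary:

$$f\in C^2(\mathbb R^p),\qquad\|\nabla^2f(z)\|_*\le\omega(z)\le ae^{a\|z\|}\ \text{ for all }z,\tag{3.1}$$

where $\omega$ is convex and $a>0$ is arbitrary. Condition (2.1) is the case $\omega\equiv L$.

**Theorem 3.1.** *Let $z\in\mathbb R^p$, $s>0$ and $Q\in\mathcal G(z,s)$.*

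1. *Under (3.1), we have $|\mathbb E_Q[f]-f(z)|\le\kappa s\,\mathbb E[\omega(z+\sqrt{\kappa s}\,G)]$.*
2. *Under (2.1), we have*
$$|\mathbb E_Q[f]-f(z)|\le\kappa sL,\qquad\mathbb E_Q\|\nabla f(\xi)-\nabla f(z)\|\le4L\sqrt{\kappa s}.\tag{3.2}$$

We first treat Lipschitz images of $G$, using their martingale representation as in [20].

**Lemma 3.2.** *Let $T:\mathbb R^p\to\mathbb R^p$ be $1$-Lipschitz and $y=\mathbb E[T(G)]$.*

1. *Under (3.1), we have $|\mathbb E[f(T(G))]-f(y)|\le\frac12\mathbb E[\omega(T(G))]$.*
2. *Under (2.1), we have $\mathbb E\|\nabla f(T(G))-\nabla f(y)\|^2\le3L^2$.*

*Proof.* 1. Let $W$ be a Brownian motion and $N_t=\mathbb E[T(W_1)\mid W_t]$. Then $N_0=y$ and $dN_t=\Gamma_t\,dW_t$. The matrix $\Gamma_t$ is the Jacobian of a Gaussian average of $T$, so $\Gamma_t\Gamma_t^T\preccurlyeq I$. Itô's formula gives

$$\mathbb E[f(N_1)]-f(y)=\frac12\int_0^1\mathbb E[\nabla^2f(N_t)\bullet\Gamma_t\Gamma_t^T]\,dt.$$

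The stochastic integral has mean zero because $\nabla f$ grows at most exponentially. By Jensen's inequality, the integrand is bounded in absolute value by $\mathbb E[\omega(N_t)]\le\mathbb E[\omega(N_1)]$.

2. Set $e(v)=\mathbb E[f(v+T(G))]-f(v+y)$. Part 1 gives $|e|\le L/2$, and $\nabla e$ is $2L$-Lipschitz. For a unit vector $u$ and $t=1/\sqrt2$,

$$|u^T\nabla e(0)|\le\frac{|e(tu)-e(-tu)|}{2t}+Lt\le\sqrt2L.$$

Thus the mean of $\nabla f(T(G))$ is within $\sqrt2L$ of $\nabla f(y)$. The Jacobian of $\nabla f\circ T$ has Frobenius norm at most $L$ almost everywhere. By the Gaussian Poincaré inequality, the total variance of $\nabla f(T(G))$ is at most $L^2$. Adding the squared bias proves the claim. ∎

*Proof of Theorem 3.1.* After translating and scaling, $z=0$ and $\kappa s=1$. Suppose first that $Q=\sum_iw_i\delta_{y_i}$ has finite support. We apply Lemma 3.2 to the maps of Proposition 2.2 and average with the weights $w_i$. This gives a coupling of $\xi\sim Q$ with $G$ such that

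$$|\mathbb E[f(G)]-\mathbb E_Q[f]|\le\tfrac12\mathbb E[\omega(G)]$$

and, under (2.1), $\mathbb E\|\nabla f(G)-\nabla f(\xi)\|\le\sqrt3L$. Lemma 3.2 for the identity map gives the same bounds with $0$ in place of $\xi$. The triangle inequality proves both parts.

For general $Q$, take conditional expectations of $\xi$ along an increasing sequence of finite $\sigma$-algebras that generates the Borel sets. They converge to $\xi$ almost surely, and their distributions lie in $\mathcal G(0,s)$ by Jensen's inequality. Their exponential moments are uniformly bounded, so the estimates pass to the limit. ∎

Every $\mu\in U_0$ is the mean of a normal distribution in $\mathcal P$. Hence (3.2) gives

$$\Big|\sup_{P\in\mathcal P}\mathbb E_P[f_j(x,\xi)]-\max_{\mu\in U_0}f_j(x,\mu)\Big|\le\kappa L_j(x).$$

Applied to the remainder $f_j-m_j$, it bounds the error of the scheme (1.3) by $\max_{U_0}|f_j-m_j|$ plus $\kappa$ times the quantity (1.4) of the remainder.

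The trace norm is the right quantity in (3.2). Suppose that $f\in C^2$ satisfies $|\mathbb E_Q[f]-f(z)|\le sL'$ for all $z$, $s$ and all finitely supported $Q\in\mathcal G(z,s)$. Perturb $z$ by independent signs $\pm\sqrt s$ along the eigenvectors of $\nabla^2f(z)$ with positive eigenvalues, and then along those with negative eigenvalues. Letting $s\to0$ gives (2.1) with $L=4L'$.

## 4. Decomposition of tail events.

We allow a general entropic dominance constraint

$$\ln\mathbb E_P[\exp(\theta^T\xi)]\le\Lambda(\theta)\quad\text{for all }\theta\in\mathbb R^p,\tag{4.1}$$

where $\Lambda$ is convex and differentiable with $\Lambda(0)=0$. In particular, $\Lambda^*\ge0$. The set $\mathcal G(0,1)$ corresponds to $\Lambda=\Lambda^*=\|\cdot\|^2/2$.

**Theorem 4.1.** *Let (4.1) hold, where $\Lambda$ is strongly convex and $\nabla\Lambda$ is $s$-Lipschitz. Let $Q$ be a distribution on a compact set $A\subset\mathbb R^p$. There are compactly supported distributions $\pi_\beta$, $0<\beta\le1$, with the following properties.*

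1. *For each $z\in\operatorname{supp}\pi_\beta$ there is a distribution $Q_{\beta,z}\in\mathcal G(z,s/\beta)$ on $A$, and $Q=\int Q_{\beta,z}\,\pi_\beta(dz)$. In particular, $\pi_\beta$ and $Q$ have the same mean.*
2. *We have*
$$\int_0^1\!\!\int\Lambda^*(z)\,\pi_\beta(dz)\,d\beta\le\mathrm{KL}(Q\|P).\tag{4.2}$$

The proof uses the optimality condition for maximum likelihood mixtures [16], which also occurs in rate-distortion theory. The key observation is that this condition is itself an entropic dominance constraint. Different decompositions of Gibbs measures appear in [3, 11].

*Proof.* 1. Set $\ell_\theta(\xi)=\theta^T\xi-\Lambda(\theta)$. By strong convexity, there is a closed ball $\Theta$ about zero such that $\ell_\theta\le0=\ell_0$ on $A$ whenever $\theta\notin\Theta$. For distributions $w$ on $\Theta$ and $\beta\in[0,1]$, define

$$Z_{\beta,w}(\xi)=\int e^{\beta\ell_\theta(\xi)}w(d\theta),\qquad a(\beta)=\max_w\mathbb E_Q[\ln Z_{\beta,w}].$$

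The maximum is attained by weak compactness. Fix $\beta>0$ and a maximizer $w_\beta$, and set

$$H(\theta)=\mathbb E_Q[e^{\beta\ell_\theta}/Z_{\beta,w_\beta}].$$

Differentiating the objective in the direction $\delta_\theta-w_\beta$ gives $H\le1$ on $\Theta$. Outside $\Theta$ we have $H(\theta)\le H(0)\le1$. Since $H$ is continuous and $\int H\,dw_\beta=1$, it equals one on the support of $w_\beta$.

For $\theta$ in this support, let $Q_\theta$ have density $e^{\beta\ell_\theta}/Z_{\beta,w_\beta}$ relative to $Q$. These are probability distributions, and their $w_\beta$-mixture is $Q$. The inequality $H(\theta+y/\beta)\le1$ gives

$$\ln\mathbb E_{Q_\theta}[e^{y^T\xi}]\le\beta\big(\Lambda(\theta+y/\beta)-\Lambda(\theta)\big)\le y^T\nabla\Lambda(\theta)+\frac{s}{2\beta}\|y\|^2.$$

Hence $Q_\theta\in\mathcal G(\nabla\Lambda(\theta),s/\beta)$. We let $\pi_\beta$ be the image of $w_\beta$ under the homeomorphism $\nabla\Lambda$.

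2. For fixed $w$, the function $\beta\mapsto\mathbb E_Q[\ln Z_{\beta,w}]$ is convex, with a Lipschitz constant independent of $w$. Therefore $a$ is convex and Lipschitz, and $a(0)=0$. Differentiating in $\beta$ with $w=w_\beta$ held fixed gives the following subgradient of $a$ at $\beta$:

$$\int\mathbb E_{Q_\theta}[\ell_\theta]\,w_\beta(d\theta)=\int\big(\theta^T\nabla\Lambda(\theta)-\Lambda(\theta)\big)\,w_\beta(d\theta)=\int\Lambda^*\,d\pi_\beta.$$

Thus the left-hand side of (4.2) equals $a(1)$. By (4.1), $\mathbb E_P[Z_{1,w}]\le1$ for every $w$. The entropy inequality now gives $a(1)\le\mathrm{KL}(Q\|P)$. ∎

We mostly apply the theorem to $Q=P[\,\cdot\mid A]$, for which $\mathrm{KL}(Q\|P)=-\ln P[A]$. By inner regularity, it suffices to bound the probabilities of compact subsets of an event, and we may assume that these probabilities are positive.

## 5. A nonconcave Chernoff bound and safe approximations.

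Theorem 4.1 turns bounds on sub-Gaussian expectations into bounds on tail probabilities.

**Theorem 5.1.** *Let (4.1) hold with $\nabla\Lambda$ being $1$-Lipschitz. Let $f:\mathbb R^p\to\mathbb R$ and $F:\mathbb R^p\times(0,\infty)\to\mathbb R$ be continuous, and suppose that for all $z$ and $s$,*

$$\mathbb E_Q[f]\le F(z,s)\quad\text{for all compactly supported }Q\in\mathcal G(z,s).\tag{5.1}$$

*Let $t\ge0$ and $0<\eta<1$.*

1. *We have $P\big[f(\xi)>\max_{\Lambda^*(z)\le t}F(z,1/\eta)\big]\le e^{-(1-\eta)t}$.*
2. *If $f$ is the sum of a finite concave function and a function satisfying (2.1), then (5.1) holds with $F(z,s)=f(z)+\kappa sL$. Consequently,*
$$P\Big[f(\xi)>\max_{\Lambda^*(z)\le t}f(z)+\frac{13L}\eta\Big]\le e^{-(1-\eta)t}.\tag{5.2}$$

*Proof.* 1. Denote the threshold by $b$, and set $\Lambda_\varepsilon=\Lambda+\varepsilon\|\cdot\|^2/2$. The sets $K_\varepsilon=\{\Lambda_\varepsilon^*\le t\}$ contain $\nabla\Lambda(0)$. They are compact because

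$$\Lambda_\varepsilon^*(z)\ge\frac{\|z-\nabla\Lambda(0)\|^2}{2(1+\varepsilon)},$$

and they decrease to $\{\Lambda^*\le t\}$ as $\varepsilon\downarrow0$.

Let $A\subset\{f>b\}$ be compact with $P[A]>0$. For small $\varepsilon$, continuity gives $F(z,(1+\varepsilon)/\eta)<\min_Af$ for all $z\in K_\varepsilon$. Apply Theorem 4.1 to $\Lambda_\varepsilon$ and $P[\,\cdot\mid A]$. If $\beta\ge\eta$ and $z\in\operatorname{supp}\pi_\beta$, then (5.1) for $Q_{\beta,z}$ shows that $z\notin K_\varepsilon$. Hence (4.2) gives $-\ln P[A]\ge(1-\eta)t$.

2. Apply Jensen's inequality to the concave summand and (3.2) to the other. ∎

For $L=0$ and $\eta\to0$, (5.2) is the classical guarantee for concave constraints. The bound $\mathbb E_Q[f]\le f(z)+\kappa sL$ is preserved under pointwise infima. Therefore (5.2) also covers continuous recourse functions $\inf_yg(y,\xi)$ if each $g(y,\cdot)$ is as in part 2 with a common $L$. Functions with unbounded Hessians that satisfy (3.1) are covered by combining part 1 with Theorem 3.1.

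The next result gives a safe approximation of (1.1) in terms of the two value functions in (1.3).

**Corollary 5.2.** *Let $\bar\Sigma_0=0$ and $\bar\Sigma_1\preccurlyeq\sigma^2\bar\Sigma$ with $\sigma>0$. Suppose that $f_j(x,\cdot)\in C^2$, that $m_j(x,\cdot)$ matches its value and gradient at $\bar\mu$, and that*

$$\|\bar\Sigma^{1/2}(\nabla_{\xi\xi}f_j(x,\xi)-C_j(x))\bar\Sigma^{1/2}\|_*\le R\quad\text{for all }\xi\in\mathbb R^p.$$

*For $0<\eta<1$, set $\Delta'=\Delta+\sigma\sqrt{2\ln(1/\alpha)/(1-\eta)}$. Then $x$ satisfies the $j$th constraint of (1.1) if*

$$\psi_j(x;\Delta')+\frac{\varphi_j(x)}\eta+R\Big(\frac{\Delta'^2}2+\frac{13\sigma^2}\eta\Big)\le0.\tag{5.3}$$

*Proof.* Standardize as in section 2. Under $Q\in\mathcal G(z,s)$, the Jensen gap of the quadratic model is at most $s\varphi_j(x)$. The remainder satisfies (2.1) with $L=\sigma^2R$. Hence (5.1) holds with $F(z,s)=f(z)+s\varphi_j(x)+\kappa s\sigma^2R$.

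Set $t=\ln(1/\alpha)/(1-\eta)$. Points with $\|z\|^2/2\le t$ correspond to parameters with $\|\bar\Sigma^{-1/2}(\xi-\bar\mu)\|\le\Delta'$. At these points, Taylor's theorem gives $f(z)\le\psi_j(x;\Delta')+R\Delta'^2/2$. Theorem 5.1 completes the proof. ∎

If $R$ is independent of $x$ and the model coefficients are continuously differentiable, the smoothing method of [18] applies to (5.3).

We also obtain a mean-field approximation of the type studied in [2, 3, 8, 11].

**Corollary 5.3.** *Let $P$ be uniform on $\{-1,1\}^p$, let $\Lambda(\theta)=\sum_i\ln\cosh\theta_i$, and let (2.1) hold with $0<L\le p$. Then*

$$\Big|\ln\mathbb E_P[e^f]-\max_{z\in[-1,1]^p}\{f(z)-\Lambda^*(z)\}\Big|\le27L\ln(2p/L).$$

*Proof.* Denote the maximum by $\Phi$. The product distribution on $\{-1,1\}^p$ with mean $z$ has relative entropy $\Lambda^*(z)$, and it lies in $\mathcal G(z,1)$ by Hoeffding's lemma. The entropy inequality and (3.2) give $\ln\mathbb E_P[e^f]\ge\Phi-\kappa L$.

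For the other direction, let $Q$ have density proportional to $e^f$ relative to $P$. With $D=\mathrm{KL}(Q\|P)\le p\ln2$, we have $\ln\mathbb E_P[e^f]=\mathbb E_Q[f]-D$. Set $\Phi_\varepsilon=\sup(f-\Lambda_\varepsilon^*)$, with $\Lambda_\varepsilon$ as in the proof of Theorem 5.1. Since $\Lambda_\varepsilon^*$ is the Moreau envelope of $\Lambda^*$ and $\nabla f$ is Lipschitz, $\Phi_\varepsilon\to\Phi$ as $\varepsilon\to0$. Theorem 4.1 and (3.2) yield

$$\mathbb E_Q[f]\le\Phi_\varepsilon+\int\Lambda_\varepsilon^*\,d\pi_\beta+\kappa(1+\varepsilon)L/\beta.$$

We integrate over $\beta\in[\eta,1]$, use (4.2), and let $\varepsilon\to0$:

$$(1-\eta)\big(\ln\mathbb E_P[e^f]-\Phi\big)\le\eta D+\kappa L\ln(1/\eta).$$

The choice $\eta=L/(2p)$ proves the claim. ∎

## 6. The guarantee with the classical radius.

The estimate (5.2) enlarges the radius by the factor $(1-\eta)^{-1/2}$. Under (2.1), we can remove this factor by using the gradient estimate in (3.2) and all scales $\beta$ in (4.2). By section 2, the following theorem implies (1.5).

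**Theorem 6.1.** *There is a universal constant $C_0$ such that, for all $p\ge1$, all $f$ satisfying (2.1), all $P\in\mathcal G(0,1)$ and all $\rho\ge0$,*

$$P\Big[f(\xi)>\max_{B_\rho}f+C_0L(1+\rho^{2/3})\Big]\le e^{-\rho^2/2}.$$

For $L=0$ this is the Chernoff bound, and for $\rho=0$ it is trivial. We may therefore assume $L=1$ and $\rho>0$. For a compact set $A$ with $P[A]>0$, Theorem 4.1 provides distributions $\pi_\beta$ with

$$-\ln P[A]\ge\frac12\int_0^1\!\!\int\|z\|^2\,\pi_\beta(dz)\,d\beta.\tag{6.1}$$

By (3.2), every $z\in\operatorname{supp}\pi_\beta$ satisfies

$$\begin{gathered}f(z)\ge\min_Af-\kappa/\beta,\\ \min_A\|\nabla f\|-4\sqrt{\kappa/\beta}\le\|\nabla f(z)\|\le\max_A\|\nabla f\|+4\sqrt{\kappa/\beta}.\end{gathered}\tag{6.2}$$

We treat large and small nominal gradients in separate lemmas.

**Lemma 6.2.** *If $L=1$ and $\|\nabla f(0)\|\ge3\rho>0$, then $P[f\ge\max_{B_\rho}f+2\kappa]\le e^{-\rho^2/2}$.*

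*Proof.* Let $z^*$ maximize $f$ on $B_\rho$. Since $\|\nabla f(z^*)\|\ge2\rho$, we have $\|z^*\|=\rho$ and $\nabla f(z^*)=\lambda z^*$ with $\lambda\ge2$. Let $A$ be a compact subset of the event with $P[A]>0$, and set

$$b=(z^*)^T(\mathbb E_P[\xi\mid A]-z^*),\qquad V_\beta=\int\|z-z^*\|^2\,\pi_\beta(dz).$$

For $\beta\ge1/2$ and $z\in\operatorname{supp}\pi_\beta$, (6.2) gives

$$0\le f(z)-f(z^*)\le\lambda(z^*)^T(z-z^*)+\tfrac12\|z-z^*\|^2.$$

All $\pi_\beta$ have the mean $\mathbb E_P[\xi\mid A]$. Averaging and using $\lambda\ge2$, we find $V_\beta\ge-4b$ for $\beta\ge1/2$. Now (6.1) yields

$$-\ln P[A]\ge\frac{\rho^2}2+b+\frac12\int_{1/2}^1V_\beta\,d\beta\ge\frac{\rho^2}2.\qquad∎$$

**Lemma 6.3.** *If $L=1$, $\rho\ge8$ and $\|\nabla f(0)\|\le3\rho$, then $P[f\ge\max_{B_\rho}f+10^4\rho^{2/3}]\le e^{-\rho^2/2}$.*

*Proof.* Normalize $\max_{B_\rho}f=0$. Set $\tau=10^4\rho^{2/3}$ and $g_i=2^i\sqrt\tau$. Since $g_0\le32\rho$, there is $k\ge0$ with $16\rho<g_k\le32\rho$. The event $\{f\ge\tau\}$ is covered by

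$$\begin{aligned}E_0&=\{f\ge\tau,\ \|\nabla f\|\le g_0\},\\ E_i&=\{f\ge\tau,\ g_i/2\le\|\nabla f\|\le g_i\},\quad1\le i\le k,\\ E_\infty&=\{\|\nabla f\|\ge16\rho\}.\end{aligned}$$

For compact $A\subset E_\infty$, $\beta\ge1/2$ and $z\in\operatorname{supp}\pi_\beta$, (6.2) gives $\|\nabla f(z)\|\ge7\rho$. Since $\|\nabla f(z)\|\le3\rho+\|z\|$, it follows that $\|z\|\ge4\rho$. By (6.1),

$$P[E_\infty]\le e^{-4\rho^2}\le\tfrac12e^{-\rho^2/2}.\tag{6.3}$$

Now fix $0\le i\le k$ and a compact set $A\subset E_i$ with $P[A]>0$. Define

$$g=g_i,\qquad\beta_0=256\kappa/g^2,\qquad\beta_1=256\kappa/\tau.$$

Then $\beta_0\le\beta_1\le1/2$, and $4\sqrt{\kappa/\beta}\le g/4$ for $\beta\ge\beta_0$. We bound $\|z\|$ from below for $z\in\operatorname{supp}\pi_\beta$ in two ranges of $\beta$.

*The range $\beta_1\le\beta\le1$.* By (6.2), $f(z)\ge\tau/2$ and $\|\nabla f(z)\|\le5g/4$. Since $g^2\ge\tau$, on the ball of radius $\tau/(5g)$ about $z$ we have

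$$f\ge\tau/2-\tau/4-\tau/50>0.$$

This ball does not meet $B_\rho$, and hence

$$\|z\|\ge\rho+\frac\tau{5g}.\tag{6.4}$$

*The range $\beta_0\le\beta<\beta_1$.* This range is empty if $i=0$. For $i\ge1$, (6.2) gives $f(z)>-\kappa/\beta$ and $\|\nabla f(z)\|\ge g/4$. Take a step of length $t=8\kappa/(g\beta)\le g/32$ from $z$ in the direction of the gradient. It increases $f$ by at least

$$tg/4-t^2/2\ge tg/8=\kappa/\beta.$$

The step therefore ends outside $B_\rho$, and

$$\|z\|\ge\rho-\frac{8\kappa}{g\beta}.\tag{6.5}$$

We insert (6.4) and (6.5) into (6.1), using $\|z\|^2/2\ge\rho^2/2+\rho(\|z\|-\rho)$, and discard the range $\beta<\beta_0$. This gives

$$-\ln P[A]\ge\frac{\rho^2}2+\frac\rho g\Big(\frac\tau{10}-8\kappa\ln\frac{g^2}\tau-\frac{128\kappa\rho}g\Big).\tag{6.6}$$

The last term determines the exponent: since $g$ can be as small as $\sqrt\tau$, we need $\tau^{3/2}$ to be at least of order $\rho$. With our choice of $\tau$,

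$$\frac{128\kappa\rho}g\le17\rho^{2/3},\qquad8\kappa\ln\frac{g^2}\tau\le8\kappa\ln\rho^2\le312\rho^{2/3}.$$

Thus the bracket in (6.6) is at least $\tau/20$. Since $\rho/g_i\ge2^{k-i}/32$, we conclude that

$$\sum_{i=0}^kP[E_i]\le e^{-\rho^2/2}\sum_{i=0}^k\exp(-2^{k-i}\tau/640)\le\tfrac12e^{-\rho^2/2}.$$

Adding (6.3) proves the lemma. ∎

*Proof of Theorem 6.1.* The two lemmas leave only the case $\rho<8$ and $\|\nabla f(0)\|\le3\rho$. Then $\|\nabla f\|\le32$ on $B_8$, so $\max_{B_8}f\le\max_{B_\rho}f+256$. Lemma 6.3 with radius $8$ gives

$$P\big[f\ge\max_{B_\rho}f+256+4\cdot10^4\big]\le e^{-32}\le e^{-\rho^2/2}.$$

Hence $C_0=5\cdot10^4$ is admissible in all cases. ∎

## 7. Sharpness of the guarantee.

We show that the margin has the right order and that the robust constraint is nearly necessary. We also show that the negative eigenvalues in (1.4) cannot be ignored, although the SDP in (1.3) ignores them when $\bar\Sigma_0=0$.

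**Theorem 7.1.**

1. *There is a universal $c>0$ such that, for all sufficiently large $\rho$ and $p=\lceil\rho^{4/3}\rceil$, some $f$ satisfies (2.1) with $L=1$, vanishes on $B_\rho$, and has*
$$\mathbb P[f(G)\ge c\rho^{2/3}]\ge\exp(-\rho^2/2+\rho^{4/3}/16).$$
2. *For every $z\in B_\rho$, some $P\in\mathcal G(0,1)$ has $P[\{z\}]\ge\frac12e^{-\rho^2/2}$.*
3. *For every $f$ satisfying (2.1) and every $\rho>0$,*
$$\mathbb P\big[f(G)\ge\max_{B_\rho}f-5L\big]\ge\tfrac12\mathbb P[\rho\le G_1\le\rho+1].$$
4. *There is a universal $c>0$ with the following property. For every $p\ge2$, there are $P\in\mathcal G(0,1)$ and a smooth $f$ such that the positive eigenvalues of $\nabla^2f$ sum to at most one everywhere, $f$ vanishes on the ball of radius $\sqrt{(\ln p)/2}$ about zero, and $P[f\ge c\ln p]=1$.*

*Proof.* Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth nonincreasing function $b$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$.

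1. Choose a maximal family of unit vectors $u_1,\dots,u_N$ with $u_i^Tu_l\le1/2$ for $i\ne l$. The caps $\{u:u^Tu_i>1/2\}$ cover the sphere, and each has normalized measure at most $e^{-p/8}$. Hence $N\ge e^{p/8}$. Set $\delta=\rho^{1/3}/32$ and

$$\tilde f(z)=\delta^2\sum_{i=1}^N\chi\Big(\frac{u_i^Tz-\rho}\delta\Big)\,b\Big(\frac{\|z-\rho u_i\|^2}{\rho^2}\Big).$$

This function vanishes on $B_\rho$. The $i$th summand vanishes outside the open ball of radius $\rho/2$ about $\rho u_i$, and these balls are disjoint. The product rule gives

$$\|\nabla^2\tilde f\|_*\le C(1+\delta/\rho+\delta^2p/\rho^2)\le C'$$

with universal constants $C$ and $C'$. Put $f=\tilde f/C'$. For large $\rho$, this function equals $\delta^2/C'$ on each of the disjoint cylinders

$$\{z:\ \rho+\delta\le u_i^Tz\le\rho+\delta+1,\ \|z-(u_i^Tz)u_i\|\le\rho/8\}.$$

Since $p=o(\rho^2)$, each cylinder has Gaussian measure at least

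$$\frac{e^{-(\rho+\delta+1)^2/2}}{2\sqrt{2\pi}}=\exp\big(-\rho^2/2-\rho^{4/3}/32-O(\rho)\big).$$

Multiplying by $N$ proves the claim.

2. Concavity of the logarithm gives $\sum_{i=1}^k\ln(2i-1)\ge\frac12\int_0^{2k}\ln t\,dt$. Thus $(2k-1)!!\ge(2k/e)^k\ge\rho^{2k}e^{-\rho^2/2}$ for all $k\ge1$. Comparing power series, we obtain

$$1+e^{-\rho^2/2}(\cosh(\rho t)-1)\le e^{t^2/2}\quad\text{for all }t\in\mathbb R.\tag{7.1}$$

Hence the distribution with mass $\frac12e^{-\rho^2/2}$ at each of $\pm z$ and the remaining mass at zero lies in $\mathcal G(0,1)$.

3. Let $z^*$ maximize $f$ on $B_\rho$. There is a unit vector $u$ such that both $z^*$ and $\nabla f(z^*)$ are nonnegative multiples of $u$. Let $\Pi$ be the orthogonal projection onto $u^\perp$, and set

$$r(w)=f(z^*+w)-f(z^*)-\nabla f(z^*)^Tw.$$

For $t\in[0,1]$ and $W=tu+\Pi G$, we have $f(z^*+W)\ge f(z^*)+r(W)$. Lemma 3.2 and the Gaussian Poincaré inequality give

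$$\mathbb E[r(W)]\ge-L,\qquad\operatorname{Var}[r(W)]\le\mathbb E\|\nabla r(W)\|^2\le(1+\sqrt3)^2L^2\le8L^2.$$

By Chebyshev's inequality, $r(W)\ge-5L$ with probability at least $1/2$. It remains to condition on $u^TG=\|z^*\|+t$, integrate over $t\in[0,1]$, and use $\|z^*\|\le\rho$.

4. Set $a=\sqrt{2\ln p}$, and let $P$ be uniform on the set $S$ of the $2p$ points $\pm ae_i$. Since $\sum_i(\cosh(ay_i)-1)\le\cosh(a\|y\|)-1$, (7.1) with $\rho=a$ shows that $P\in\mathcal G(0,1)$. The function

$$\tilde f(z)=a^2\sum_{v\in S}b(\|z-v\|^2/a^2)$$

equals $a^2$ on $S$ and vanishes on $B_{a/2}$. Its summands have disjoint supports. On the support of one of them, the Hessian is $2b'I+4b''ww^T$, where $w=(z-v)/a$ and $\|w\|\le1/2$. As $b'\le0$, its positive eigenvalues sum to at most $\max|b''|$. Dividing $\tilde f$ by this constant completes the proof. ∎

Parts 1 and 3 use normal distributions with covariance $\bar\Sigma_1$, which belong to (1.2) for every $\bar\Sigma_0$. Parts 2 and 4 apply to (1.2) when $\bar\Sigma_0=0$.

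No Schatten norm of order $q>1$ can replace the trace norm. The Hessian of $f(z)=p^{-1/q}\|z\|^2/2$ has Schatten $q$-norm one and $\max_{B_\rho}f\le\rho^2/2$, whereas $f(G)\to\infty$ in probability as $p\to\infty$.

## 8. Conclusion and outlook.

Under entropic dominance and a global trace-norm bound $L$ on the scaled Hessian, a nonconcave chance constraint is implied by its robust counterpart with the classical radius and a margin of order $L(1+(\ln(1/\alpha))^{1/3})$. This order is independent of the number of parameters, and its growth as $\alpha\to0$ is optimal.

Two limitations remain. The constant in Theorem 6.1 is large, so (5.2) and (5.3) are the more useful estimates at moderate risk levels. Moreover, the robust constraint in (1.5) is still a nonconcave maximization problem, whereas the tractable constraint (5.3) pays for the model remainder. We do not know the best constant in (3.2), or whether the margin of Theorem 6.1 remains valid after an arbitrary concave function is added to $f$.
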